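\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Tangent Space Recovery at Arbitrary Noise and Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tangent plane is usually estimated from noisy manifold samples by local principal component analysis (PCA). Kaslovsky and Meyer bounded the error of this method for a quadratic patch in Gaussian noise. Their bound requires noise and curvature to be jointly small, however many points are observed. We remove this requirement and determine what replaces it. First, we sharpen the PCA bound and extend it to every noise level and up to the exact curvature at which PCA fails. Next, we construct an estimator, based on a spectral projection and a semidefinite program, whose error is bounded uniformly over all curvatures. The ambient dimension enters this bound as it does for a flat patch. Finally, we prove matching lower bounds. For fixed intrinsic dimension $d\ge2$, a growing number $N$ of points from a patch of radius $r$ in $\R^D$, with noise level $\sigma$, determines the tangent plane uniformly in the curvature if and only if $N\gg D\sigma^2/r^2+D\sigma^4/r^4+\sigma^8/r^8$. The last term appears exactly at the curvature threshold of PCA.

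\medskip\noindent\emph{Keywords:} tangent space, principal component analysis, curvature, Gaussian noise, minimax rate, method of moments.
\end{abstract}

\section{Introduction and Overview of the Main Results}

\subsection{Tangent Planes from Noisy Samples: Motivation and Goals}

Many methods for manifold-valued data begin by fitting a plane to a neighborhood of points. Noise obscures the plane in a small neighborhood, and curvature distorts it in a large one. Kaslovsky and Meyer \cite{KM} quantified this trade-off for local PCA. Their main theorem bounds the angle to the true tangent space, and the requirement that its denominator be positive at some scale leads to an uncertainty principle for noise and curvature. Such a restriction could come from the proof, from PCA, or from the data. Our goal is to separate these three possibilities.

The flat case is well understood \cite{Nadler,VuLei,CaiZhang}, and there are refined perturbation bounds for empirical spectral projectors \cite{KL,JW}. These concern eigenspaces of the covariance, which under strong curvature need not determine the tangent plane. Local PCA on manifolds is analyzed without noise in \cite{Tyagi}, across scales in \cite{LMR}, and for small bounded noise in \cite{LON}. Quadratic and higher-order fits improve on PCA when the noise is absent or confined to a tube within the reach \cite{CC,AL,AS}. For small Gaussian noise, Chen, Li and Yao \cite{CLY} obtain tangent error $O(\sigma^2)+O_P((\log N/N)^{2/(D+8)})$. Fefferman \emph{et al.} \cite{FILN} allow large Gaussian noise, under an exposedness condition that excludes saddles. These works treat nonparametric classes, and their theorems neither imply nor follow from ours.

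The work closest to our estimator is that of Gonz\'alez-Sanz, Mordant, Samperio and Sen \cite{GMSS}. They recover the polynomials vanishing on an algebraic set from the kernel of a debiased moment matrix, at the asymptotic rate $N^{-1/2}$ for a fixed set, dimension and noise level. We use the same matrix, which for quadrics goes back at least to \cite{KMV}. Its kernel is unstable when some curvatures are small, and forming it in $\R^D$ is statistically costly. Our analysis overcomes both difficulties and identifies the optimal dependence on noise and ambient dimension.

\subsection{Overview of the Results}

Consider $N$ points on a $d$-dimensional patch of radius $r$ in $\R^D$. Each clean tangent coordinate has variance $\lambda=r^2/(d+2)$. Let $s=\sigma^2/\lambda$, let $\lambda\Gamma$ be the covariance of the clean normal coordinates, and let $\gamma$ be the largest eigenvalue of $\Gamma$. Thus $s$ and $\gamma$ measure noise and curvature relative to the signal. Write $P$ for the tangent projector and $\widehat P$ for its PCA estimate. Apart from probability constants and finite-sample corrections, the main theorem of \cite{KM} reads
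\begin{equation}\label{eq:KM}
\|P-\widehat P\|_F\lesssim\frac1{\sqrt N}\,
\frac{(d+2)rK^{(+)}+\sqrt{d(D-d)s(1+s)}}{1-\|\Gamma\|_F-s(\sqrt d+\sqrt{D-d})},
\end{equation}
where $K^{(+)}$ is the Frobenius norm of the array of principal curvatures. It needs $\|\Gamma\|_F<1$ and $s<D^{-1/2}$ for every $N$.

Theorem~\ref{thm:pca} replaces the denominator by $1-\gamma$ and removes the factor $d+2$ from the numerator. PCA is inconsistent when $\gamma>1$, so further progress requires a different estimator $\widetilde P$.

\medskip\noindent\textbf{Informal Main Result.} For every noise level and every curvature,
\begin{equation}\label{eq:informal}
\|P-\widetilde P\|_F^2\lesssim\frac{dD\,s(1+s)}N+\operatorname{poly}(d)\,\frac{s+s^4+\mathbf 1\{\gamma>1\}}N .
\end{equation}
The first term is the error of PCA on a flat patch. The second involves neither $D$ nor the size of the curvature. The threshold $1$ in the indicator may be raised to any constant, and below it the error vanishes with the noise. Lower bounds show that neither $Ds(1+s)$ nor $s^4$ can be improved.

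\medskip\noindent\textbf{Sharp Uncertainty Principle.} For fixed $d\ge2$ and $N\to\infty$, recovery is possible uniformly over all curvatures if and only if
\begin{equation}\label{eq:principle}
N\gg Ds(1+s)+s^4 .
\end{equation}
If $\gamma$ is bounded by a constant less than $1$, the same holds without $s^4$.

\medskip
The term $s^4$ has a geometric source. When $\gamma=1$, there are patches whose first three moments are unchanged by an isometry that moves the tangent plane. Fourth moments are then necessary, and \eqref{eq:informal} shows that they always suffice.

Section~\ref{sec:prelim} sets up the model and the estimator. Section~\ref{sec:main} gives the formal results, which are discussed in Section~\ref{sec:disc}. The appendices contain the technical estimates.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants.

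\subsection{Geometric Data Model}

As in \cite{KM}, the reference point is given and placed at the origin, and points are sampled uniformly over a ball in the tangent plane before noise is added. We measure lengths in units of $\sqrt\lambda$. With $1\le d<D$, the observations are
\begin{equation}\label{eq:model}
x_i=Uu_i+Q(u_i)+h(u_i)+\tau g_i,\qquad \tau=\sqrt s,\quad i=1,\dots,N.
\end{equation}
The $u_i$ are uniform on the ball of radius $\sqrt{d+2}$ in $\R^d$, so that $\E uu^T=I$. The $g_i$ are standard Gaussian in $\R^D$, and all these variables are independent. The $D\times d$ matrix $U$ has orthonormal columns, $P=UU^T$, and $Q$ is a homogeneous quadratic map from $\R^d$ into the range of $I-P$. The remainder $h$ is any fixed measurable function with $|h|\le\eta$. We set
\[
\Gamma=\operatorname{Cov}Q(u),\qquad\gamma=\|\Gamma\|,\qquad
\omega=\sup_{|u|^2\le d+2}|Q(u)-\E Q|,\qquad p=d+\tfrac12d(d+1).
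\]

\begin{remark}
The model of \cite{KM} is the case in which $h=0$ and the coordinates of $Q$ are simultaneously diagonal. We allow any second fundamental form. The term $h$ accommodates higher Taylor terms and an error in the reference point.
\end{remark}

\subsection{Perturbation of Invariant Subspaces}

We use the following form of the Davis--Kahan argument \cite{DK}. It is unaffected by adding a multiple of the identity, which is the mean effect of the noise.

\begin{lemma}\label{lem:DK}
Let $S$ be symmetric, with tangent block $S_{11}$, normal block $S_{22}$ and off-diagonal block $S_{21}$. If $\lambda_{\min}(S_{11})-\lambda_{\max}(S_{22})\ge\delta>0$, then the projector $\widehat P$ on its top $d$ eigenvectors satisfies $\|P-\widehat P\|_F\le\sqrt2\,\|S_{21}\|_F/\delta$.
\end{lemma}
\begin{proof}
By interlacing, the top $d$ eigenvalues $\mu_j$ are at least $\lambda_{\min}(S_{11})$. Their orthonormal eigenvectors $(a_j,b_j)$ satisfy $b_j=(\mu_jI-S_{22})^{-1}S_{21}a_j$. Hence $\|P-\widehat P\|_F^2=2\sum_j|b_j|^2\le2\delta^{-2}\|S_{21}\|_F^2$.
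\end{proof}

\subsection{An Estimator Based on Quadratic Relations}

On a clean patch, each normal coordinate is a quadratic form in the tangent coordinates. The normal space can therefore be read from the linear parts of the relations
\[
\langle v,y\rangle+y^TAy=0
\]
satisfied by its points $y$. Related uses of implicit equations appear in \cite{VMS,CC}. We search for these relations after reducing the dimension.

\medskip\noindent\textbf{Algorithm 1.} The inputs are the data, $d$, $s$, and a parameter $\Lambda\ge1$. Put $L=(d+2)^2\Lambda$ and $n=\lfloor N/2\rfloor$.
\begin{enumerate}
\item \emph{Spectral window.} Form $\hS=n^{-1}\sum_{i\le n}x_ix_i^T-sI$. Among its top $\min(p,D)$ eigenvectors, keep those with eigenvalue at most $L$. Let $V$ be their span, $\Pi$ the projector on $V$, and $k=\dim V$. If $k<d$, return any rank-$d$ projector.

\item \emph{Debiased moments.} Give $\mathcal H=V\oplus\operatorname{Sym}(V)$ the Euclidean and Frobenius inner products, and let $\Phi(y)=(y,yy^T)$. With $g'$ standard Gaussian in $V$, set
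\[
\Psi(z)=\E_{g'}\big[\Phi(z+\mathrm i\tau g')\Phi(z+\mathrm i\tau g')^T\big],\qquad
\widehat H=\frac1n\sum_{i=n+1}^{2n}\Psi(\Pi x_i).
\]
No complex conjugate is taken. The entries of $\Psi$ are real polynomials of degree at most four.

\item \emph{Semidefinite program.} For a positive semidefinite operator $Y=\sum_jw_jw_j^T$ on $\mathcal H$, with $w_j=(v_j,A_j)$, put $S_1(Y)=\sum_jv_jv_j^T$ and $S_2(Y)=\sum_jA_j^2$. Both are linear functions of $Y$. Minimize $\tr(\widehat HY)$ subject to
\begin{equation}\label{eq:sdp}
Y\succeq0,\qquad\tr S_1(Y)=k-d,\qquad S_2(Y)\preceq5pL\,(I_V-S_1(Y)).
\end{equation}
Return the projector $\widetilde P$ on the top $d$ eigenvectors of $I_V-S_1(Y)$.
\end{enumerate}

The feasible set is nonempty and compact. Step 1 discards directions of very large variance, since only curvature can produce them. This makes the error uniform in $Q$. The last constraint in \eqref{eq:sdp} confines the quadratic forms to the estimated tangent plane. This removes any need for an eigenvalue gap in the moment matrix.

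\section{Main Results}\label{sec:main}

\subsection{Bounding the Angle Between Subspaces}

We begin with the estimator of \cite{KM}, the projector $\widehat P$ on the top $d$ eigenvectors of the centered sample covariance $S$.

\begin{theorem}[Local PCA]\label{thm:pca}
Let $h=0$, $\gamma<1$ and $t\ge1$. If
\begin{equation}\label{eq:pcacond}
N\ge\frac C{(1-\gamma)^2}\Big[(d+\omega^2)(t+\log d)+(D+t)s(1+s)\Big],
\end{equation}
then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:pca}
\|P-\widehat P\|_F\le\frac C{1-\gamma}\left[\sqrt{\frac{t\,d\tr\Gamma}N}+\frac{\omega t\sqrt d}N+\sqrt{\frac{(d(D-d)+t)\,s(1+s)}N}\right].
\end{equation}
If instead $\gamma>1$, then $\liminf_{N\to\infty}\|P-\widehat P\|_F\ge\sqrt2$ almost surely.
\end{theorem}
\begin{proof}
Appendix~\ref{app:pca} shows that the gap in Lemma~\ref{lem:DK} is at least $(1-\gamma)/2$, and that $\|S_{21}\|_F$ is at most $C$ times the bracket in \eqref{eq:pca}. For the last claim, $S$ converges almost surely to $P+\Gamma+sI$, whose top eigenspace is normal to the tangent plane when $\gamma>1$.
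\end{proof}

\begin{remark}\label{rem:floor}
For PCA, a curvature term of order $N^{-1/2}$ is unavoidable even when $s=0$. Since $S$ commutes with $\widehat P$, we have $\sqrt2\|S_{21}\|_F=\|SP-PS\|_F\le2\|S\|\,\|P-\widehat P\|_F$. If $Q\ne0$, then $\sqrt N S_{21}$ has a nonzero Gaussian limit.
\end{remark}

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Lambda,t\ge1$, $\M=(2d\Lambda t)^C$ and $\chi=\mathbf 1\{\gamma>\Lambda\}$. For any $U$, $Q$, $h$ and $s\ge0$ in \eqref{eq:model}, if
\begin{equation}\label{eq:maincond}
N\ge\M\,\big(1+Ds(1+s)\big),
\end{equation}
then with probability at least $1-e^{-t}$ the output of Algorithm 1 satisfies
\begin{equation}\label{eq:main}
\|P-\widetilde P\|_F\le C\sqrt{\frac{dD\,s(1+s)}N}+\M\left(\sqrt{\frac{s+s^4+\chi}N}+\eta\right).
\end{equation}
\end{theorem}

One may always take $\Lambda=1$, so no knowledge of curvature is needed. If $\gamma\le\Lambda$ and $s=\eta=0$, recovery is exact, in contrast with Remark~\ref{rem:floor}.

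\begin{proof}
Here and in the appendices, $\M$ denotes a quantity of the form $(2d\Lambda t)^C$ whose exponent may change from line to line. Put
\begin{equation}\label{eq:eps}
\varepsilon=C\Big(\sqrt{(D+p+t)s(1+s)/n}+\eta\Big),\qquad
\nu=\sqrt{(s+s^4+\chi)/N}+\eta .
\end{equation}
We may assume that $\nu$, $\varepsilon$ and $1/n$ are smaller than any prescribed $1/\M$. For $\nu$ this is because the error never exceeds $\sqrt{2d}$, so that \eqref{eq:main} is otherwise trivial after enlarging its exponent. For the other two it then follows from \eqref{eq:maincond}.

Lemma~\ref{lem:window} shows that the projected patch is close to an exact quadratic patch of bounded curvature, whose tangent projector $P_*$ satisfies $\|P-P_*\|_F\le C\sqrt d\,\varepsilon+\M\nu$. Lemmas~\ref{lem:moment} and \ref{lem:sdp} give $\|P_*-\widetilde P\|_F\le\M(\varepsilon^{3/2}+\nu)$. The total probability of failure is at most $e^{-t}$. Finally, $\M\varepsilon^{3/2}\le\varepsilon$ and $\sqrt d\,\varepsilon\le C\sqrt{dDs(1+s)/N}+\M\nu$.
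\end{proof}

\subsection{A Sharp Uncertainty Principle for Subspace Recovery}

In this subsection $h=0$, and estimators may use the reference point, $d$, $r$ and $\sigma$. For $0\le\Lambda\le\infty$, let $\mathcal R_\Lambda$ be the infimum of the radii $a$ for which some estimator has Frobenius error at most $a$ with probability at least $9/10$, for every $(U,Q)$ with $\gamma\le\Lambda$.

\begin{theorem}[Lower bounds]\label{thm:lower}\
\begin{enumerate}
\item[(a)] For all $d<D$, $\ \mathcal R_0^2\ge c\min\{1,\,d(D-d)s(1+s)/N\}$.
\item[(b)] Let $d\ge2$ and $s\ge(d+2)^2$. There are two saddles with $\gamma=1$ such that every estimator, on one of them, has error at least $1/\sqrt2$ with probability at least $\frac14\exp(-C(d+2)^8N/s^4)$.
\item[(c)] Let $d\ge6$, $D\ge d+3$ and $s\ge(d+2)^2$. Then $\mathcal R_1^2\ge c\min\{1,\,s^4/((d+2)^8N)\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), the first term of \eqref{eq:main} is optimal up to an absolute constant when $D\ge2d$. Combining the three theorems gives the minimax rate.

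\begin{corollary}\label{cor:rate}
Let $N\ge N_0$. Here $N_0$ and the implied constants depend only on $d$, and on $\Lambda$ when it is finite. Then
\[
\mathcal R_\Lambda^2\asymp
\begin{cases}
\min\Big\{1,\dfrac{Ds(1+s)}N\Big\},&0\le\Lambda<1,\\[2ex]
\min\Big\{1,\dfrac{Ds(1+s)+s^4}N\Big\},&1\le\Lambda<\infty,\ d\ge6,\ D\ge d+3 .
\end{cases}
\]
The second formula also holds for $\Lambda=\infty$ when $s\ge1/D$.
\end{corollary}
\begin{proof}
The lower bounds follow from (a) and (c), since $d(D-d)\ge D/2$, and $s^4\le(d+2)^6s$ when $s<(d+2)^2$. For the upper bounds take $t=3$. We may assume $Ds(1+s)/N$ is small, as the error is at most $\sqrt{2d}$. Theorem~\ref{thm:main} gives the second formula. With parameter $1$, it also gives the first when $s\le1$, and the case $\Lambda=\infty$, where $\chi\le Ds$. For $\Lambda<1$ and $s>1$ use Theorem~\ref{thm:pca}; here $\tr\Gamma$ and $\omega$ are bounded in terms of $d$ by Appendix~\ref{app:poly}.
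\end{proof}

\begin{corollary}[Sharp Uncertainty Principle]\label{cor:principle}
Fix $d\ge2$, and let $D$ and $s$ vary arbitrarily as $N\to\infty$. There are estimators whose error tends to zero in probability, uniformly over all $(U,Q)$, if and only if $(Ds(1+s)+s^4)/N\to0$.
\end{corollary}
\begin{proof}
For sufficiency apply Theorem~\ref{thm:main} with $\Lambda=1$ and each fixed $t$; the algorithm does not depend on $t$. If $Ds(1+s)/N$ stays away from zero along a subsequence, apply (a). If $s^4/N$ does, then $s\to\infty$ along it and (b) applies.
\end{proof}

At sampling density $\rho$ we have $N\asymp\rho r^d$, and the condition becomes
\[
\rho r^d\gg1+\frac{D\sigma^2}{r^2}+\frac{D\sigma^4}{r^4}+\frac{\sigma^8}{r^8}.
\]
Curvature does not appear. In the quadratic model, every combination of noise, curvature and density allows accurate recovery at a large enough scale. The planes and saddles used for necessity have diagonal second fundamental forms, so the principle is also sharp within the exact class of \cite{KM}.

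\section{Discussion and Conclusion}\label{sec:disc}

\subsection{Comparison with Previously Established Results}

Theorem~\ref{thm:pca} contains the main theorem of \cite{KM} up to absolute constants. At equal confidence levels, the terms $\zeta_3,\zeta_4,\zeta_7$ in their Condition 1, together with their Condition 2, imply \eqref{eq:pcacond} up to the value of $C$. Their denominator is at most $1-\gamma$. By \eqref{eq:mom}, $\Var(u^TAu)\le2\|A\|_F^2$, which gives $\sqrt{d\tr\Gamma}\le rK^{(+)}$. Our term in $\omega$ is at most a constant times their finite-sample correction. The methods behind Theorem~\ref{thm:pca} are standard, and for $Q=0$ it gives the known flat rate \cite{VuLei,CaiZhang}.

Theorems~\ref{thm:main} and \ref{thm:lower} concern the regime that covariance methods cannot reach. They use several ideas from elsewhere. Reducing the dimension spectrally before taking higher moments is the strategy of \cite{DWYZ} for finite Gaussian mixtures. Debiasing with imaginary Gaussian noise appears in \cite{Stef}, and the convex relaxation of projectors is familiar from \cite{VCLR}. The link between matching moments and sample complexity is developed in \cite{BNR}. The ingredients specific to this paper are the upper spectral cutoff, the coupling constraint in \eqref{eq:sdp} with its gap-free analysis, and the patches with equal third moments.

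\subsection{Algorithmic Considerations and Limitations}

Algorithm 1 needs one partial eigendecomposition and one semidefinite program of size polynomial in $d$ and independent of $D$. Unlike PCA, it uses $\sigma$ and $r$, and it centers the data at the reference point. We have not optimized the exponent in $\M$ or tested the method numerically, and for large $d$ and $\gamma<1$ Theorem~\ref{thm:pca} may give the better bound.

As in the theorem of \cite{KM}, the neighborhood is chosen before noise is added. Selection from noisy distances is not analyzed here. On a general manifold the scale is also limited by the Taylor remainder $\eta$.

Corollary~\ref{cor:rate} leaves the exact rate open in two cases: $\Lambda=\infty$ with $s<1/D$, and $\Lambda\ge1$ with $d\le5$ or $D-d\le2$. For $d\ge2$, Corollary~\ref{cor:principle} covers both.

\appendix
\section*{Appendix}

We use the following standard inequalities for $t\ge1$. Each holds with probability at least $1-2e^{-t}$. Replacing $t$ by $t+C$ accounts for a bounded number of applications.
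\begin{itemize}
\item[(I1)] \cite{Vershynin} A $k\times l$ standard Gaussian matrix $W$ satisfies $\|W\|\le C\sqrt{k+l+t}$, $\|W\|_F\le C\sqrt{kl+t}$ and $\|WW^T-lI\|\le C(\sqrt{l(k+t)}+k+t)$. By rotation invariance, for a fixed $A$ of rank at most $j$, $\|WA\|\le C\|A\|\sqrt{k+j+t}$ and $\|WA\|_F\le C\|A\|\sqrt{kj+t}$.
\item[(I2)] \cite{Pinelis} For i.i.d.\ vectors in a Hilbert space with $|\xi_i|\le b$,
$\ |n^{-1}\sum_i\xi_i-\E\xi|\le C(\sqrt{t\,\E|\xi|^2/n}+bt/n)$.
\item[(I3)] \cite{Tropp} For i.i.d.\ vectors in $\R^k$ with $|\xi_i|\le b$ and $\|\E\xi\xi^T\|\le1$,
$\ \|n^{-1}\sum_i\xi_i\xi_i^T-\E\xi\xi^T\|\le C(a+a^2)$, where $a=b\sqrt{(t+\log k)/n}$.
\item[(I4)] \cite{Janson} A polynomial $f$ of degree at most four in independent Gaussians satisfies $|f-\E f|\le Ct^2\sqrt{\Var f}$.
\end{itemize}

\section{Blocks of the Sample Covariance}\label{app:pca}

Work in tangent and normal coordinates. Put $q_i=Q(u_i)-\E Q$ and $\delta=1-\gamma$, and denote sample means by bars. Multiplying the data matrix by an orthonormal basis of $\mathbf 1^\perp\subset\R^N$ gives
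\[
NS=(X+\tau W)(X+\tau W)^T .
\]
Here $XX^T/N$ is the centered covariance of the clean points, and $W$ is an independent $D\times(N-1)$ standard Gaussian matrix. Subscripts $1$ and $2$ denote tangent and normal rows.

The $q_i$ lie in a fixed subspace of dimension at most $p$. By (I2), (I3) and \eqref{eq:pcacond},
\[
\|X_1X_1^T/N-I\|\le\delta/8,\qquad X_2X_2^T/N\preceq N^{-1}\textstyle\sum_iq_iq_i^T\preceq(\gamma+\delta/8)I .
\]
In particular $\|X\|^2\le3N$. Conditionally on $X$, (I1) gives
\[
\Big\|S-\frac{XX^T}N-s\frac{N-1}NI\Big\|\le C(\tau+s)\sqrt{\frac{D+t}N}+Cs\frac{D+t}N\le\frac\delta8 .
\]
Hence $\lambda_{\min}(S_{11})-\lambda_{\max}(S_{22})\ge\delta/2$ and $\|X_1+\tau W_1\|^2\le2N(1+s)$. Next,
\[
S_{21}=\Big(\frac1N\sum_iq_iu_i^T-\bar q\,\bar u^T\Big)+\frac\tau NX_2W_1^T+\frac\tau NW_2(X_1+\tau W_1)^T .
\]
By parity $\E qu^T=0$. Also $\E\|qu^T\|_F^2\le(d+2)\tr\Gamma$ and $\|qu^T\|_F\le\omega\sqrt{d+2}$. By (I2), the first term has Frobenius norm at most $C(\sqrt{td\tr\Gamma/N}+\omega t\sqrt d/N)$. Apply (I1) to the second term given $X$, and to the third given $X$ and $W_1$. Each has Frobenius norm at most $C\sqrt{(d(D-d)+t)s(1+s)/N}$.

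\section{Polynomials on the Ball}\label{app:poly}

Let $g$ be standard Gaussian in $\R^d$. Comparing radial moments shows that, for a homogeneous polynomial $f$ of degree $2j$,
\begin{equation}\label{eq:mom}
\E f(u)=c_j\,\E f(g),\qquad c_j=\prod_{i=1}^j\frac{d+2}{d+2i}\le1 .
\end{equation}
For a symmetric tensor $T$ of order $j$, the top Hermite component gives $\E\langle T,g^{\otimes j}\rangle^2\ge j!\,\|T\|_F^2$. In particular, $\E(u^TAu)^2\ge2c_2\|A\|_F^2\ge\|A\|_F^2$ for symmetric $A$.

\begin{lemma}\label{lem:poly}
If $f(u)=\sum_{j=0}^4\langle T_j,u^{\otimes j}\rangle$ with symmetric $T_j$, then $\|T_j\|_F\le Cd^4(\E f(u)^2)^{1/2}$. Moreover, for $n\ge\M$, with probability at least $1-e^{-t}/4$ all such $f$ satisfy
\[
\Big|\frac1n\sum_{i\le n}f(u_i)^2-\E f(u)^2\Big|\le\frac\M{\sqrt n}\,\E f(u)^2 .
\]
\end{lemma}
\begin{proof}
For $1-1/(2d)\le\theta\le1$, the density of $\theta u$ is at most twice that of $u$, so $\E f(\theta u)^2\le2\E f(u)^2$. Interpolate the polynomial $\theta\mapsto f(\theta u)$ at five equally spaced points spanning this interval. Each homogeneous part of $f$ is a combination of the five values with coefficients at most $Cd^4$. Now use \eqref{eq:mom}, where $c_j\ge c$ for $j\le4$.

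It follows that the vector formed by an $L^2$-orthonormal basis of these polynomials has length at most $\M$ on the ball. Apply (I2) to its outer product.
\end{proof}

Let $\varphi$ list an $L^2$-orthonormal basis of the homogeneous quadratics, and put $\psi(u)=(u,\varphi(u))\in\R^p$. Then $\E\psi\psi^T=I$ and $|\psi|\le\M$, and we can write
\[
Uu+Q(u)=F\psi(u),\qquad F=[U\ B],\qquad U^TB=0,\qquad BB^T=\E QQ^T .
\]
For a quadratic form $q$ we have $\E[q\mid|u|]=(\E q)|u|^2/d$. Since $\Var|u|^2=4d/(d+4)$, this gives $(\E q)^2\le\frac14d(d+4)\Var q$. Therefore
\begin{equation}\label{eq:B}
\|B\|^2\le\tfrac14(d+2)^2\gamma .
\end{equation}

\section{The Spectral Window}

In this appendix and the next we keep the notation \eqref{eq:eps} and the smallness assumptions from the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:window}
With probability at least $1-e^{-t}/2$ there is a matrix $F_*=[U_*\ B_*]$, with columns in $V$ and determined by $F$ and $V$, such that $U_*^TU_*=I_d$, $U_*^TB_*=0$, $\|B_*\|^2\le5L$, and, for $P_*=U_*U_*^T$,
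\[
\|F_*-\Pi F\|\le C\varepsilon^{3/2}+\M\nu,\qquad\|P-P_*\|_F\le C\sqrt d\,\varepsilon+\M\nu .
\]
\end{lemma}
\begin{proof}
\emph{Concentration.} Put $e_i=h(u_i)+\tau g_i$ and $\psi_i=\psi(u_i)$. Then
\[
\hS=FGF^T+FZ^T+ZF^T+E,
\]
where $G=n^{-1}\sum\psi_i\psi_i^T$, $Z=n^{-1}\sum e_i\psi_i^T$ and $E=n^{-1}\sum e_ie_i^T-sI$. By Lemma~\ref{lem:poly}, $\|G-I\|\le\zeta:=\M/\sqrt n\le1/2$. Let $\beta=\tau\sqrt{(D+p+t)/n}$. Conditionally on the $u_i$, (I1) gives
\[
\|Z\|\le C(\beta+\eta),\qquad\|E\|\le C(\tau\beta+\beta^2+\eta\beta+\eta^2).
\]
The same bounds hold with $p$ in place of $D$ after applying the projector $\Pi_0$ on the range of $F$. Since $\beta,\eta\le1$, we obtain
\[
\|Z\|+\|E\|\le\varepsilon,\qquad\|E\|\le C(\tau+\varepsilon)^2,\qquad
\varepsilon_0:=\|\Pi_0Z\|+\|\Pi_0E\Pi_0\|\le\min(\varepsilon,\M\nu).
\]

\emph{Comparison of $\hS$ with $FF^T$.} With $F_1=F+ZG^{-1}$,
\begin{equation}\label{eq:square}
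\hS=F_1GF_1^T+(E-ZG^{-1}Z^T).
\end{equation}
Here $\|F_1-F\|\le2\varepsilon$, and the last term has norm at most $\|E\|+2\varepsilon^2$. Put $\mu=\|E\|+4\varepsilon^2\le2\varepsilon$. By Weyl's inequality, all eigenvalues of $\hS$ after the first $p$ lie in $[-\mu,\mu]$. Furthermore,
\begin{equation}\label{eq:dom}
FF^T\preceq2F_1F_1^T+8\varepsilon^2I\preceq4(\hS+\mu I).
\end{equation}
Write $I=\Pi_-+\Pi+\Pi_+$, where $\Pi_-$ corresponds to the eigenvectors after the first $p$, and $\Pi_+$ to eigenvalues above $L$. By \eqref{eq:dom}, $\|\Pi_-F\|^2\le8\mu$ and $\|\Pi F\|^2\le5L$.

Let $J=F^TU=[I_d\ 0]^T$, so that $FJ=U$. Then
\begin{equation}\label{eq:res}
(\hS-I)U=Fa+b,\qquad a=(G-I)J+Z^TU,\qquad b=ZJ+EU,
\end{equation}
with $\|a\|\le\zeta+\varepsilon_0$, $\|b\|\le\varepsilon$ and $\|\Pi_0b\|\le\varepsilon_0$.

\emph{Small eigenvalues.} Apply $\Pi_-$ to \eqref{eq:res}. Since $\mu\le1/2$ and $\sqrt\mu\le C\min(\sqrt\varepsilon,\tau+\varepsilon)$,
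\[
\|\Pi_-U\|\le2\big(\sqrt{8\mu}\,(\zeta+\varepsilon_0)+\varepsilon\big)\le C(\varepsilon+\tau\zeta),\qquad
\|F^T\Pi_-U\|\le C\sqrt\varepsilon\,(\varepsilon+\tau\zeta).
\]

\emph{Large eigenvalues.} If $\gamma\le\Lambda$, then $\|F\|^2\le L/4$ by \eqref{eq:B}. Hence \eqref{eq:square} gives $\|\hS\|\le\frac32(\sqrt L/2+2\varepsilon)^2+\mu<L$, and $\Pi_+=0$.

Otherwise, let $T$ equal $\hS^{-1/2}$ on the range of $\Pi_+$ and zero on its complement. Then $\|T\|\le1$, and $\|TF\|^2\le5$ by \eqref{eq:dom}. The matrix $b'=(I-\Pi_0)b$ satisfies $F^Tb'=0$, so
\[
Tb'=T^3\hS b'=T^3(FZ^Tb'+Eb'),\qquad\|Tb'\|\le C\varepsilon^2 .
\]
On the range of $\Pi_+$ the operator $\hS(\hS-I)^{-1}$ has norm at most $2$. Thus \eqref{eq:res} gives $\Pi_+U=TK$ for a matrix $K$ with $\|K\|\le2\|T(Fa+b)\|\le C(\zeta+\varepsilon_0+\varepsilon^2)$. In both cases,
\[
\|\Pi_+U\|+\|F^T\Pi_+U\|\le C\chi(\zeta+\varepsilon_0+\varepsilon^2).
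\]

\emph{The reduced patch.} Since $\tau\zeta$, $\chi\zeta$ and $\varepsilon_0$ are at most $\M\nu$, we have shown that
\[
\|(I-\Pi)U\|\le C\varepsilon+\M\nu,\qquad\alpha:=\|F^T(I-\Pi)U\|\le C\varepsilon^{3/2}+\M\nu\le\tfrac12 .
\]
Consequently $\|U^T\Pi U-I\|\le\alpha$ and $\|U^T\Pi B\|\le\alpha$. Set $U_*=\Pi U(U^T\Pi U)^{-1/2}$ and $B_*=(I-P_*)\Pi B$. Then $\|U_*-\Pi U\|\le\alpha$, $\|B_*-\Pi B\|\le\sqrt2\alpha$ and $\|B_*\|^2\le5L$. Finally $P_*U=\Pi U$, so $\|P-P_*\|_F=\sqrt2\|(I-\Pi)U\|_F\le\sqrt{2d}\,\|(I-\Pi)U\|$.
\end{proof}

\section{The Semidefinite Program}

Condition on a first half of the sample for which Lemma~\ref{lem:window} holds. All operators now act on $V$ or $\mathcal H$. Put $P_*^\perp=I_V-P_*$,
\[
y(u)=F_*\psi(u),\qquad H=\frac1n\sum_{i=n+1}^{2n}\Phi(y(u_i))\Phi(y(u_i))^T .
\]
For $v\in V$, let $\mathcal A(v)=P_*\mathcal A(v)P_*$ be the symmetric matrix defined by
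\[
\langle v,B_*\varphi(u)\rangle=(U_*u)^T\mathcal A(v)(U_*u).
\]
It is linear in $v$ and depends only on $P_*^\perp v$. By Appendix~\ref{app:poly}, $\|\mathcal A(v)\|_F\le|B_*^Tv|$.

\begin{lemma}\label{lem:moment}
With conditional probability at least $1-e^{-t}/2$, we have $\|\widehat H-H\|\le\M(\varepsilon^{3/2}+\nu)$, and every $w=(v,A)\in\mathcal H$ satisfies
\begin{equation}\label{eq:coercive}
|P_*v|^2+\|\mathcal A(v)+P_*AP_*\|_F^2\le\M\,w^THw .
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $\langle w,\Phi(y(u))\rangle$ has degree at most four, linear coefficient $U_*^Tv$, and quadratic coefficient $U_*^T(\mathcal A(v)+A)U_*$. Its empirical mean square is $w^THw$. Hence Lemma~\ref{lem:poly} gives \eqref{eq:coercive}.

Now condition on the $u_i$ and write $\Pi x_i=y_i'+\tau\Pi g_i$. We have $|y_i'|,|y(u_i)|\le\M$ and $|y_i'-y(u_i)|\le\M(\varepsilon^{3/2}+\nu)$. Let $f$ be an entry of $\Phi\Phi^T$ in orthonormal coordinates. By Taylor's formula, the corresponding entry of $\Psi(\Pi x_i)$ is
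\[
f(y_i')+\sum_{j=1}^4\frac{\tau^j}{j!}\big\langle\nabla^jf(y_i'),\,\E_{g'}(\Pi g_i+\mathrm ig')^{\otimes j}\big\rangle .
\]
The law of $\Pi g_i+\mathrm ig'$ is invariant under multiplication by complex phases, so the sum has mean zero. Its variance is at most $\M(s+s^4)$. Apply (I4) to the average over $i$, with a union bound over at most $\M$ entries. Together with $|f(y_i')-f(y(u_i))|\le\M|y_i'-y(u_i)|$, this proves the first claim.
\end{proof}

\begin{lemma}\label{lem:sdp}
If \eqref{eq:coercive} holds, then $\|\widetilde P-P_*\|_F\le\M\|\widehat H-H\|$.
\end{lemma}
\begin{proof}
Define $\mathcal J:V\to\mathcal H$ by $\mathcal Jv=(P_*^\perp v,-\mathcal A(v))$. Then $\mathcal J=\mathcal JP_*^\perp$, $\|\mathcal J\|\le\M$, and $\langle\mathcal Jv,\Phi(y(u))\rangle=0$ for all $u$. Hence $Y_*=\mathcal J\mathcal J^T$ satisfies $\tr(HY_*)=0$. It is feasible, because $S_1(Y_*)=P_*^\perp$ and $S_2(Y_*)\preceq\|B_*\|_F^2P_*\preceq5pLP_*$.

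Let $Y=\sum_jw_jw_j^T$ be the minimizer, with $w_j=(v_j,A_j)$. Put
\[
\ell=\tr(HY),\qquad K=I_V-S_1(Y),\qquad a=\tr(P_*S_1(Y))=\textstyle\sum_j|P_*v_j|^2 .
\]
The constraints give $0\preceq K\preceq I_V$ and $\tr K=d$. Hence $\tr(P_*^\perp K)=a\le d$. By \eqref{eq:coercive}, $a\le\M\ell$. The coupling constraint gives
\[
\sum_j\|A_j-P_*A_jP_*\|_F^2\le2\tr(P_*^\perp S_2(Y))\le10pL\,a\le\M\ell .
\]
Since $w_j-\mathcal Jv_j=(P_*v_j,\,A_j+\mathcal A(v_j))$, this and \eqref{eq:coercive} yield $\sum_j|w_j-\mathcal Jv_j|^2\le\M\ell$.

Let $X$ and $X'$ have columns $w_j$ and $\mathcal Jv_j$. Then $\|X\|_F^2=\tr S_1(Y)+\tr S_2(Y)\le\M$ and $\|X'\|_F^2\le p\|\mathcal J\|^2\le\M$. Therefore
\[
\|Y-\mathcal JS_1(Y)\mathcal J^T\|_*\le(\|X\|_F+\|X'\|_F)\,\|X-X'\|_F\le\M\sqrt\ell .
\]
Moreover, $Y_*-\mathcal JS_1(Y)\mathcal J^T=\mathcal JP_*^\perp KP_*^\perp\mathcal J^T$ is positive semidefinite, with trace at most $\M a\le\M\sqrt{da}$. Thus $\|Y-Y_*\|_*\le\M\sqrt\ell$. By the optimality of $Y$,
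\[
\ell=\tr\big(H(Y-Y_*)\big)\le\tr\big((H-\widehat H)(Y-Y_*)\big)\le\M\|\widehat H-H\|\sqrt\ell ,
\]
so $a\le\M\|\widehat H-H\|^2$. Finally, $\|K-P_*\|_F^2\le2d-2\tr(P_*K)=2a$. Since $\widetilde P$ is a nearest rank-$d$ projector to $K$, we conclude that $\|\widetilde P-P_*\|_F\le2\sqrt{2a}$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We use Assouad's lemma and the Pinsker and Bretagnolle--Huber inequalities \cite[Chapter 2]{Tsybakov}.

\subsection{Flat Patches: Theorem~\ref{thm:lower}(a)}

Let $Q=0$ and $s>0$. Relative to $\mathcal N(0,sI)$, an observation has density proportional to $\exp\Xi(U^Tx/s)$, where $\Xi$ is the log-moment generating function of the law of $u$ reweighted by $e^{-|u|^2/2s}$. This reweighting decreases radial moments, so \eqref{eq:mom} gives $0\le\Xi(z)\le|z|^2/2$. As $\Xi$ is convex and radial,
\[
|z|\,|\nabla\Xi(z)|\le\Xi(2z)-\Xi(z)\le2|z|^2 .
\]
Hence the posterior mean $m=\E[u\mid x]=\nabla\Xi(U^Tx/s)$ satisfies
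\[
\E|m|^2\le\min\{d,\,4d(1+s)/s^2\}\le6d/(1+s).
\]

Rotate the plane by the one-parameter group with generator $\left(\begin{smallmatrix}0&-\Theta^T\\\Theta&0\end{smallmatrix}\right)$. The score is $\langle\Theta m,x_\perp\rangle/s$, where the normal part $x_\perp\sim\mathcal N(0,sI)$ is independent of $m$. The Fisher information is constant along the path and equals
\[
\frac{\|\Theta\|_F^2\,\E|m|^2}{ds}\le\frac{6\|\Theta\|_F^2}{s(1+s)} .
\]
Any two planes are joined in unit time by such a path, with the principal angles as the singular values of $\Theta$. Integrating, the squared Hellinger distance between their laws is at most $C\|P-P'\|_F^2/(s(1+s))$.

Now let $j=d(D-d)$ and $\delta^2=c\min\{1/j,\,s(1+s)/N\}$. Consider the graphs of the matrices $A\in\{\pm\delta\}^{(D-d)\times d}$. They satisfy $\|A\|\le1$, so
\[
\|P_A-P_{A'}\|_F=\sqrt2\,\big\|(I+AA^T)^{-1/2}(A-A')(I+A'^TA')^{-1/2}\big\|_F\asymp\|A-A'\|_F .
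\]
For small $c$, the $N$-sample laws at adjacent vertices are within $1/2$ in total variation. Round any estimator to the nearest $P_A$. By Assouad's lemma, at some vertex the expected number of wrong signs is at least $j/4$. This number is then at least $j/8$ with probability at least $1/7$. On that event the error is at least $c\delta\sqrt j$. \qed

\subsection{Patches with Equal Third Moments: Theorem~\ref{thm:lower}(b), (c)}

The next lemma is a standard moment comparison; see \cite{BNR}.

\begin{lemma}\label{lem:chi}
Let $\E y=0$ and $|y|\le R\le\sqrt s$. Let $O$ be orthogonal with $\|O-I\|\le\theta$, and suppose $y$ and $Oy$ have the same moments up to order three. Then the Kullback--Leibler divergence of the law of $Oy+\tau g$ from that of $y+\tau g$ is at most $C\theta^2R^8/s^4$.
\end{lemma}
\begin{proof}
Relative to $\mathcal N(0,sI)$, the vector $y+\tau g$ has density $f(x)=\E\exp(\langle x,y\rangle/s-|y|^2/2s)$. By Jensen's inequality, $f\ge e^{-1/2}$. Let $f_O$ be the corresponding density for $Oy$. Bounding the divergence by the chi-squared divergence gives
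\[
e^{1/2}\!\int(f-f_O)^2\,d\mathcal N(0,sI)=e^{1/2}\sum_{j\ge4}\frac{\|\E y^{\otimes j}-\E(Oy)^{\otimes j}\|_F^2}{j!\,s^j}\le e^{1/2}\sum_{j\ge4}\frac{j^2\theta^2R^{2j}}{j!\,s^j}.
\]
The equality holds because the exponential kernels at $y$ and $y'$ have inner product $e^{\langle y,y'\rangle/s}$.
\end{proof}

\emph{The saddle.} Let $y=(u,\,c_2^{-1/2}u_1u_2)\in\R^{d+1}$, where $u_1,u_2$ now denote coordinates of $u$, and pad it with zeros to lie in $\R^D$. By \eqref{eq:mom}, $y$ is centered with identity covariance on $\R^{d+1}$, so $\gamma=1$. Also $|y|\le d+2$, and
\[
\E\langle v,y\rangle^3=6\sqrt{c_2}\,v_1v_2v_{d+1}.
\]
Exchanging coordinates $2$ and $d+1$ therefore preserves the first three moments. It moves the tangent projector by $\sqrt2$ in Frobenius norm. By Lemma~\ref{lem:chi}, the divergence between the two $N$-sample laws is at most $C(d+2)^8N/s^4$. The Bretagnolle--Huber inequality gives (b).

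\emph{The cross product.} Write $u=(a,b,w)\in\R^3\times\R^3\times\R^{d-6}$, and let
\[
y=\big(a,\ b,\ (2c_2)^{-1/2}\,a\times b,\ w\big)\in\R^{d+3}.
\]
Again $y$ is centered with identity covariance, $\gamma=1$, and $|y|\le d+2$. Expand $\E\langle v,y\rangle^3$ for $v=(v_1,v_2,v_3,v_4)$ in the same blocks. The sign symmetries of $a$, $b$ and $w$ remove every term except the one that is linear in each of $v_1,v_2,v_3$. By \eqref{eq:mom},
\[
\E\langle v,y\rangle^3=6(2c_2)^{-1/2}\,\E\big[\langle v_1,a\rangle\langle v_2,b\rangle\det(a,b,v_3)\big]=3\sqrt{2c_2}\,\det(v_1,v_2,v_3).
\]
The determinant is invariant under the rotation
\[
O_\theta:(v_2,v_3)\mapsto(v_2\cos\theta+v_3\sin\theta,\ -v_2\sin\theta+v_3\cos\theta).
\]
Thus the patches $O_\theta y$ all share their first three moments, while the tangent projector moves by $\sqrt6\,|\sin\theta|$. Take $\theta^2=\min\{1,\,cs^4/((d+2)^8N)\}$. By Lemma~\ref{lem:chi} and Pinsker's inequality, the $N$-sample laws at $0$ and $\theta$ are within $1/2$ in total variation. Under one of them, any estimator has error at least $\frac12\sqrt6\sin\theta$ with probability at least $1/4$. This proves (c). \qed

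\end{document}
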